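# On the Completeness of the Partial Verifier for Binary Interdiction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Walteros derived supervalid inequalities for binary interdiction games from sets called critical nuclei. Since recognizing these sets is a bilevel problem, they proposed a single-level partial verifier based on regenerable sets. This paper determines when that verifier loses nothing. We prove that its degree-zero version accepts every minimal critical nucleus, for all nonnegative additive weights and all targets, if and only if the clutter of the follower's minimal structures avoids an explicit list of minors. The list consists of three clutters on four elements and one infinite family. The same class is characterized by an exchange axiom, by a minimax formula, and by the correctness of an algorithm that solves the bilevel problem through linearly many single-level problems. For vertex covers the class corresponds to cographs, and for paths to chains of bundles of disjoint paths. The bases of a greedoid belong to it only when they are the bases of a matroid.

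**Keywords:** Network interdiction, Supervalid inequalities, Clutters, Forbidden minors, Greedoids.

## 1 Introduction

A binary interdiction game [10] is played on a finite ground set $\Delta$. The *follower* chooses a lightest member of a family of *structures* $\Omega\subseteq 2^\Delta$, under additive weights $w:\Delta\to\mathbb R_{\ge0}$. The *leader* moves first and chooses a set $U\subseteq\Delta$, which blocks every structure that it meets. Given a target $r$, the leader seeks a cheapest set that blocks all the *critical* structures $\hat\Omega=\{T\in\Omega\mid w(T)<r\}$. With costs $c$, this is the covering problem

$$\min\Big\{\sum_{a\in\Delta}c_ax_a \;\Big|\; \sum_{a\in T}x_a\ge1\ \ \forall T\in\hat\Omega,\ \ x\in\{0,1\}^\Delta\Big\}.$$

The cheapest strategy that blocks all of $\Omega$ is often easy to find; for paths and spanning trees it is a minimum cut. Once it has been recorded, one may impose inequalities that hold only for the other feasible strategies. Such *supervalid* inequalities go back to Israeli and Wood [6] for shortest paths, and were developed for spanning trees in [12]. Other exact methods for spanning trees and matroids appear in [13].

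Wei and Walteros [11] treat an arbitrary family $\Omega$. For $\hat\Omega\neq\emptyset$, they show that $\sum_{a\in S}x_a\ge1$ holds for all feasible strategies that leave some structure unblocked exactly when

$$\alpha(S):=\max_{T\in\Omega}\ \min_{\substack{T'\in\Omega\\ T'\subseteq S\cup T}}w(T')<r \tag{1}$$

[11, Theorems 3 and 4]. A set satisfying (1) is a *critical nucleus*, and the minimal ones give the undominated inequalities of this form.

To avoid the bilevel problem (1), they introduce a *partial verifier*. Its degree-zero version considers only *0-regenerable* sets $S$, for which every union $S\cup T$ with $T\in\Omega$ contains a structure containing $S$. It accepts such a set if all structures containing it are critical. They prove that every accepted set is a critical nucleus, and they construct regenerable sets for several games, including those defined by greedoids.

We ask the converse question: *for which families $\Omega$ does the partial verifier accept every minimal critical nucleus, whatever the weights and the target?* Matroid bases are easily seen to have this property. By analogy with the greedy algorithm [4], one might expect the answer to be matroids or greedoids. It turns out to be a different class.

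The closest structural results that we know concern clutters and simplicial complexes. Matroid bases and matroid ports both have forbidden-minor descriptions [2, 9], and the latter involves the path $P_4$ and the degenerate projective planes. A 0-regenerable singleton is a shedding vertex [1, 8] of the complex whose facets are the complements of the minimal structures. Woodroofe's chordal clutters [14] generalize both matroids and chordal graphs through a condition on all minors. Our class is defined in a similar manner, but its graphs are the cographs [3], so neither class contains the other. To our knowledge it has not been studied before. Our contributions are as follows.

1. We call a clutter *unanimous* if, in every minor, each element can be exchanged into all of the members avoiding it or into none. For unanimous clutters we solve (1) with at most $|S|+1$ pairs of single-level problems.

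2. We determine the forbidden minors of this class. We then prove that unanimity is necessary and sufficient for the degree-zero verifier to accept all minimal critical nuclei for all weights and targets. Allowing higher degrees gives the same class if the property is required of every minor.

3. We identify the unanimous instances of spanning tree, shortest path, and vertex cover interdiction. In particular, (1) is solvable in polynomial time for vertex covers of cographs.

4. We prove that the bases of a greedoid are unanimous if and only if they are the bases of a matroid.

Section 2 fixes the notation. Section 3 introduces unanimous clutters and the exact verifier. Section 4 proves the characterization and treats the examples. Section 5 concerns greedoids, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Since weights are nonnegative, nonminimal structures do not affect (1). We therefore assume that $\Omega$ is a nonempty *clutter*, meaning that no member contains another. We write $X+a$ for $X\cup\{a\}$ and $X-a$ for $X\setminus\{a\}$. In small examples, $23$ stands for $\{2,3\}$.

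A set is *spanning* if it contains a member of the clutter. It is a *cut* if it meets every member.

**Definition 1 (Minors).** For disjoint $C,D\subseteq\Delta$, the *minor* $\Omega\backslash D/C$ has ground set $\Delta\setminus(C\cup D)$. Its members are the minimal sets among
$$\{T\setminus C\mid T\in\Omega,\ T\cap D=\emptyset\}.$$
We say that $D$ is *deleted* and $C$ is *contracted*. Only minors with at least one member are considered.

Thus $X$ is spanning in the minor exactly when $X\cup C$ is spanning in $\Omega$. We use two standard facts about cuts. First, the members of a clutter are the minimal sets meeting all of its minimal cuts [5]. Second, the minimal cuts of $\Omega\backslash D/C$ are the minimal sets of the form $U\setminus D$, where $U$ is a minimal cut of $\Omega$ disjoint from $C$.

**Definition 2 (Partial Verifier [11]).** Let $\Omega[S,k]=\{T\in\Omega\mid |S\setminus T|\le k\}$.

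- $S$ is a *$k$-nucleus* if $\Omega[S,k]\subseteq\hat\Omega$.
- $S$ is *$k$-regenerable* if $S\cup T$ contains a member of $\Omega[S,k]$ for every $T\in\Omega$.

The partial verifier *accepts $S$ with degree $k$* if both conditions hold.

Every critical nucleus is a 0-nucleus, as one sees by taking $T\supseteq S$ in (1). It is therefore accepted with degree zero exactly when it is 0-regenerable.

For a spanning set $X$, let $\varphi(X)$ be the least weight of a structure contained in $X$. For $S\subseteq\Delta$, define
$$\gamma(S)=w(S)+\max_{R\in\Omega/S}w(R).$$

**Proposition 1.** *For every $S\subseteq\Delta$, the following hold.*

1. *If $R\in\Omega/S$, then $S\cup R$ is spanning, and every structure $T\subseteq S\cup R$ satisfies $T\setminus S=R$.*
2. *$\alpha(S)=\max_{R\in\Omega/S}\varphi(S\cup R)\le\gamma(S)$, and $\alpha(K)\ge\alpha(S)$ for $K\subseteq S$.*
3. *$S$ is 0-regenerable if and only if $S\cup R\in\Omega$ for every $R\in\Omega/S$.*
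4. *If $S$ is 0-regenerable, then $\alpha(S)=\gamma(S)=\max_{T\in\Omega[S,0]}w(T)$.*

*Proof.* The members of $\Omega/S$ are the minimal sets of the form $T\setminus S$, which gives 1. Statement 2 follows because $\varphi$ is nonincreasing and $w\ge0$.

For 3, suppose that $S$ is 0-regenerable and $R\in\Omega/S$. Then $S\cup R$ contains a structure containing $S$, and by 1 this structure is $S\cup R$. For the converse, given $T\in\Omega$, choose $R\in\Omega/S$ inside $T\setminus S$.

For 4, statement 3 shows that the structures containing $S$ are exactly the sets $S\cup R$ with $R\in\Omega/S$. □

### 2.2 Examples of Binary Interdiction Games

We use the three running examples of [11].

**Example 1 (Spanning Tree Interdiction).** Here $\Omega$ consists of the edge sets of the spanning trees of a connected graph. △

**Example 2 (Shortest Path Interdiction).** Here $\Omega$ consists of the arc sets of the simple $s$-$t$ paths of a directed graph. We assume that every vertex and arc lies on such a path. △

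**Example 3 (Vertex Cover Interdiction).** Here $\Omega$ consists of the minimal vertex covers of a simple graph. Its minimal cuts are the edges of the graph. △

## 3 Unanimous Clutters and Exact Verification

### 3.1 Motivation

Consider $\Omega=\{12,23,34\}$ with weights $(1,2,2,1)$ and target $r=4$. Only $23$ is noncritical. Adding element $1$ to it produces the critical structure $12$, so $x_1\ge1$ is supervalid.

However, adding $1$ to $34$ produces no new structure, so $\{1\}$ is not 0-regenerable. It is also not a $k$-nucleus for $k\ge1$, since then $\Omega[\{1\},k]=\Omega$. The verifier misses this inequality because two structures disagree on whether element $1$ is useful.

**Definition 3 (Unanimity).** An element $z\notin T$ *enters* a member $T$ if $T+z$ contains another member. Equivalently, $T+z-v$ is spanning for some $v\in T$.

An element $z$ is *disputed* if there are members $A$ and $B$, both avoiding $z$, such that $z$ enters $B$ but not $A$. We call $(A,B)$ a *disputed pair* for $z$. A clutter is *unanimous* if none of its minors, including the clutter itself, has a disputed element.

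### 3.2 The Shrinking Theorem

Fix $S\subseteq\Delta$. For $R\in\Omega/S$, the completions of $R$ form a nonempty clutter
$$\Omega_R=\{K\subseteq S\mid K\cup R\in\Omega\}.$$
An element is *forced* in $\Omega_R$ if it belongs to every member. The next two lemmas compare these clutters for different choices of $R$.

**Lemma 1.** *Let $\Omega$ be unanimous and $R,R'\in\Omega/S$. If $z\in S$ is forced in neither $\Omega_R$ nor $\Omega_{R'}$, then these clutters have the same minimal cuts containing $z$.*

*Proof.* Let $U$ be a minimal cut of $\Omega_R$ containing $z$. Since $z$ is not forced, there is some $u\in U-z$. Put $\mathcal N=\Omega/(S\setminus U)$. By Proposition 1, every member of $\mathcal N$ inside $R\cup U$ has the form $R\cup(K\cap U)$ with $K\in\Omega_R$. The same holds for $R'$.

Every $K\in\Omega_R$ meets $U$. By the minimality of $U$, for each $a\in U$ some $K\in\Omega_R$ meets $U$ only in $a$. Hence $R+a\in\mathcal N$ for all $a\in U$. In particular, $z$ enters the member $R+u$.

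Since $z$ is not forced in $\Omega_{R'}$, the set $(R'\cup U)-z$ contains a member of $\mathcal N$. By unanimity, $z$ enters that member too. So there is $Q\in\mathcal N$ with $z\in Q\subseteq R'\cup U$.

The set $U\setminus Q$ is not a cut of $\Omega_{R'}$, because $Q=R'\cup(K\cap U)$ for some $K\in\Omega_{R'}$. On the other hand, $(U\setminus Q)+z$ is a cut of $\Omega_{R'}$, since otherwise $Q-z$ would be spanning in $\mathcal N$. Therefore $\Omega_{R'}$ has a minimal cut $U'$ with $z\in U'\subseteq U$.

Exchanging the roles of $R$ and $R'$ shows that $U'$ contains a minimal cut of $\Omega_R$. That cut must be $U$, so $U'=U$. □

**Lemma 2.** *Under the assumptions of Lemma 1, if some lightest member of $\Omega_R$ avoids $z$, then some lightest member of $\Omega_{R'}$ avoids $z$.*

*Proof.* Let $Z$ be the set of elements of $S$ forced in neither clutter. By Lemma 1, a minimal cut of either clutter that meets $Z$ is a minimal cut of both. It has at least two elements, so by minimality it contains no forced element of either clutter. Thus it lies inside $Z$.

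Let $\mathcal Z$ be the family of minimal subsets of $Z$ meeting all these common cuts. A set $K$ belongs to $\Omega_R$ exactly when $K\cap Z\in\mathcal Z$ and $K\setminus Z$ is a minimal set meeting the other minimal cuts of $\Omega_R$. The same description, with the same $\mathcal Z$, holds for $\Omega_{R'}$.

Let $K$ be a lightest member of $\Omega_R$ that avoids $z$, and let $K'$ be a lightest member of $\Omega_{R'}$. Then $K\cap Z$ is lightest in $\mathcal Z$. Hence $(K\cap Z)\cup(K'\setminus Z)$ is a lightest member of $\Omega_{R'}$, and it avoids $z$ because $z\in Z$. □

Consequently, one best response of the follower identifies elements of $S$ that can be discarded without changing the worst case in (1).

**Theorem 1 (Shrinking Theorem).** *Let $\Omega$ be unanimous, let $R\in\Omega/S$, and let $T$ be a lightest structure contained in $S\cup R$. Then $\alpha(S\cap T)=\alpha(S)$.*

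*Proof.* Take $z\in S\setminus T$ and put $\mathcal N=\Omega/(S-z)$. Then $R\in\mathcal N$, and $T$ is a lightest structure in $(S-z)\cup R$. By induction on $|S\setminus T|$, it suffices to prove $\alpha(S-z)\le\alpha(S)$.

The element $z$ does not enter $R$ in $\mathcal N$, since otherwise a proper subset of $R$ would be spanning in $\Omega/S$. By unanimity, $z$ enters no member of $\mathcal N$.

Let $Q\in\mathcal N$ and $R'=Q-z$. The set $R'$ is spanning in $\Omega/S$, and we claim that it is minimal. Otherwise $R'-a+z$ is spanning in $\mathcal N$ for some $a\in R'$. If $z\in Q$, this contradicts the minimality of $Q$. If $z\notin Q$, it says that $z$ enters $Q$. So $R'\in\Omega/S$.

If $z\in Q$, then $(S-z)\cup Q=S\cup R'$. If $z\notin Q$, then $z$ is forced in neither $\Omega_{R'}$ nor $\Omega_R$, and Lemma 2 gives a lightest structure in $S\cup R'$ that avoids $z$. In both cases,
$$\varphi\big((S-z)\cup Q\big)=\varphi(S\cup R')\le\alpha(S).$$
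Maximizing over $Q$ completes the proof. □

### 3.3 The Shrinking Algorithm

The following algorithm alternates between two single-level problems. The first is a maximum-weight problem in a contraction of $\Omega$. The second is the follower's own problem.

**Algorithm 1: Shrinking Algorithm.**

```
Data: Ω, w, S
1  K ← S
2  while true do
3      R ← a heaviest member of Ω/K
4      T ← a lightest structure contained in K ∪ R
5      if K ⊆ T then return w(T)
6      K ← K ∩ T
7  end
```

**Theorem 2.** *For every clutter, Algorithm 1 stops within $|S|+1$ iterations and returns $\gamma(K)=\alpha(K)\ge\alpha(S)$, where $K\subseteq S$ is its final set. If $\Omega$ is unanimous, it returns $\alpha(S)$.*

*Proof.* Every iteration except the last removes an element of $K$. In the last iteration, $T=K\cup R$ by Proposition 1, so
$$\gamma(K)=w(T)=\varphi(K\cup R)\le\alpha(K)\le\gamma(K).$$
If $\Omega$ is unanimous, Step 6 preserves $\alpha(K)$ by Theorem 1. □

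**Corollary 1.** *Let $\Omega$ be unanimous and $U\subseteq\Delta$. With $O(|\Delta|^2)$ executions of Steps 3 and 4, one can find a minimal critical nucleus disjoint from $U$ or conclude that none exists.*

*Proof.* Supersets of critical nuclei are critical nuclei, so one exists exactly when $\alpha(\Delta\setminus U)<r$. In that case, scan the elements of $\Delta\setminus U$ once, discarding each one whose removal keeps $\alpha$ below $r$. □

## 4 Characterizing Completeness

### 4.1 Forbidden Minors

**Definition 4 (Obstructions).** An *obstruction* is a clutter isomorphic to one of
$$P_4=\{12,23,34\},\qquad F_1=\{1,23,24\},\qquad F_2=\{1,23,24,34\},$$
or, for some $k\ge2$, to
$$J_k^+=\big\{\{1,\dots,k\},\ \{0,1\},\ \{0,2\},\ \dots,\ \{0,k+1\}\big\}.$$

Thus $J_k^+$ is the degenerate projective plane on $\{0,\dots,k\}$ together with the additional member $\{0,k+1\}$.

**Lemma 3.** *If a clutter has a one-element member and has no $F_1$ or $F_2$ minor, then its members are pairwise disjoint.*

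*Proof.* Let $\{e\}$ be a member. Suppose that two distinct members $X$ and $Y$ intersect, and choose them so that $Z=X\cup Y$ is minimal. Note that $e\notin Z$. Pick $a\in X\cap Y$, $b\in X\setminus Y$, and $c\in Y\setminus X$.

Any third member $H\subseteq Z$ is contained in neither $X$ nor $Y$, so it meets both. The minimality of $Z$ gives $H\cup X=H\cup Y=Z$, and hence $b,c\in H$.

Delete everything outside $Z+e$ and contract $Z\setminus\{a,b,c\}$. The remaining members are $e$, $ab$, $ac$, and possibly $bc$. This is $F_1$ or $F_2$, a contradiction. □

**Theorem 3.** *Every clutter that is not unanimous has an obstruction as a minor.*

*Proof.* Among the minors having a disputed element, choose one, $\mathcal N$, whose ground set $E$ is smallest. Let $z$ be disputed in $\mathcal N$. We may assume that $\mathcal N$ has no $F_1$ or $F_2$ minor, so Lemma 3 applies to all its minors.

Let $(A,B)$ be any disputed pair for $z$, and let $v\in B$ be any element for which $B+z-v$ is spanning. We first establish three claims.

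*Claim 1: $A\cup B=E-z$ and $A\cap B\subseteq\{v\}$.*

Deleting an element outside $(A\cup B)+z$ leaves $(A,B)$ a disputed pair. Contracting an element $p\in(A\cap B)-v$ gives the disputed pair $(A-p,B-p)$. Either would contradict the choice of $\mathcal N$.

*Claim 2: every member contains $A\setminus B$ or $B\setminus A$.*

Put $Y=B\setminus A$, which is nonempty, and take $x\in A\setminus B$. The minor $\mathcal M=\mathcal N/(A-x)$ has ground set $Y+x+z$ and has $\{x\}$ as a member. The set $Y$ is spanning in $\mathcal M$.

In fact $Y$ is a member of $\mathcal M$. Otherwise some $H\in\mathcal N$ avoids $z$, $x$, and an element $y\in Y$. If $z$ enters $H$, then $(A,H)$ is a disputed pair whose union misses $y$. If not, then $(H,B)$ is a disputed pair whose union misses $x$. Both contradict Claim 1.

By Lemma 3, the only other possible member of $\mathcal M$ is $\{z\}$. This is excluded because $z$ does not enter $A$. Hence every member of $\mathcal N$ contains $x$ or contains $Y$. As $x\in A\setminus B$ was arbitrary, the claim follows.

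*Claim 3: $A\cap B=\{v\}$ and $B+z-v\in\mathcal N$.*

A member $H\subseteq B+z-v$ is disjoint from the nonempty set $A\setminus B$. By Claim 2 it contains $B\setminus A$, so $v\in A$. Claim 1 now gives $A\cap B=\{v\}$. Thus $B-v\subseteq H$, and $H\ne B-v$ because $\mathcal N$ is a clutter. This proves the claim.

Now fix $A$, $B$, and $v$, and write $A=X+v$ and $B=Y+v$, where $X=A\setminus B$ and $Y=B\setminus A$. By Claim 3, $Y+z$ is a member.

Consider a member $H\ne A$ avoiding $z$. If $z$ did not enter $H$, then Claims 1 and 3, applied to $(H,B)$ and $v$, would give $H=A$. So $(A,H)$ is a disputed pair, and the same claims give $H=Y+u$ for some $u\in A$. Define
$$U=\{u\in A\mid Y+u\in\mathcal N\},$$
which contains $v$.

Call a member *extra* if it differs from $A$, from $Y+z$, and from all the sets $Y+u$ with $u\in U$. An extra member contains $z$, and therefore contains neither $Y$ nor $A$. By Claim 2 for the pair $(A,Y+u)$, it contains $A-u$ for every $u\in U$.

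*Case 1: $|U|\ge2$.* An extra member would contain $A$, so there is none. Contract $A\setminus U$ and all of $Y$ except one element $y$. The members become $U$, $\{y,z\}$, and $\{y,u\}$ for $u\in U$. This is $J^+_{|U|}$.

*Case 2: $U=\{v\}$.* Each extra member has the form $(X\cup Y')+z$ with $Y'\subsetneq Y$. Here $Y'\neq\emptyset$, because $z$ does not enter $A$. In $\mathcal N/X$, the set $\{v\}$ is a member and every other member contains $z$. By Lemma 3 there is exactly one other member, say $Y_0+z$, where $\emptyset\ne Y_0\subseteq Y$. Hence every member of $\mathcal N$ containing $z$ contains $Y_0$.

Pick $x\in X$ and $y\in Y_0$, and contract everything except $x,v,y,z$. The members of $\mathcal N$ reduce to $xv$, $vy$, $yz$, and possibly the nonminimal set $xyz$. The minor is $P_4$. □

### 4.2 Weights That Defeat the Verifier

A failure of the verifier on a minor does not immediately give a failure on $\Omega$, because the deleted structures take part in (1) again. The weights below are chosen so that these structures do no harm.

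**Lemma 4.** *If $\Omega$ has an obstruction as a minor, then there are nonnegative weights and a set $S$ such that $\alpha(S)<\gamma(K)$ for every $K\subseteq S$.*

*Proof.* Let $\mathcal N=\Omega\backslash D/C$ be an obstruction with ground set $E$. Choose weights on $E$, a target $r$, an element $z$, and members $A$ and $B$ as follows.

| $\mathcal N$ | Weights | $r$ | $z$ | $A$ | $B$ | Maximal nonspanning sets containing $z$ |
|---|---|---|---|---|---|---|
| $P_4$ | $(1,2,2,1)$ | $4$ | $1$ | $34$ | $23$ | $13,\ 14$ |
| $F_1$ | $(3,2,2,1)$ | $4$ | $4$ | $1$ | $23$ | $34$ |
| $F_2$ | $(3,2,2,1)$ | $4$ | $4$ | $1$ | $23$ | $4$ |
| $J_k^+$ | $w_0=k$, $w_1=2$, others $1$ | $k+2$ | $k+1$ | $\{1,\dots,k\}$ | $\{0,1\}$ | $A+z-i$ for $i\in A$ |

In every row:

- $(A,B)$ is a disputed pair for $z$, and $w(B)=w(A+z)=r$;
- every member other than $B$ has weight less than $r$;
- every nonspanning set containing $z$ has weight less than $r$.

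Give weight zero to $C\cup D$, and put $S=C+z$.

We first show that $\alpha(S)<r$. Let $T\in\Omega$ and $X=(T\cap E)+z$. If $X$ is nonspanning in $\mathcal N$, then $w(T)\le w(X)<r$. Otherwise $X$ contains a member $H\ne B$ of $\mathcal N$, because $z\in X$ and $z$ enters $B$. Then $H\cup C\subseteq S\cup T$ contains a structure of weight at most $w(H)<r$.

Now let $K\subseteq S$. Put $H=A$ if $z\in K$, and $H=B$ otherwise. Since $H\cup C$ is spanning in $\Omega$, some $R\in\Omega/K$ lies inside it. The set $K\cup R$ is spanning and avoids $D$, so $(K\cup R)\cap E$ is spanning in $\mathcal N$.

If $z\notin K$, this last set lies in $B$ and so equals $B$. If $z\in K$, it lies in $A+z$ and contains $z$, so it equals $A+z$ because $z$ does not enter $A$. In both cases $\gamma(K)\ge w(K\cup R)=r$. □

The inequalities in the lemma are strict, so a small perturbation makes all the weights positive.

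### 4.3 The Completeness Theorem

**Theorem 4 (Completeness Theorem).** *For a nonempty clutter $\Omega$, the following are equivalent, where $w$ ranges over nonnegative additive weights.*

1. *For all $w$ and $r$, every minimal critical nucleus is accepted with degree zero.*
2. *For all $w$ and $S\subseteq\Delta$,*
$$\max_{T\in\Omega}\ \min_{\substack{T'\in\Omega\\T'\subseteq S\cup T}}w(T')\;=\;\min_{\substack{K\subseteq S\\ K\ \text{0-regenerable}}}\ \max_{\substack{T\in\Omega\\T\supseteq K}}w(T).$$
3. *For all $w$ and $S\subseteq\Delta$, Algorithm 1 returns $\alpha(S)$.*
4. *In every minor of $\Omega$, for all weights and targets, every minimal critical nucleus is accepted with some degree.*
5. *$\Omega$ is unanimous.*
6. *$\Omega$ has no minor isomorphic to $P_4$, $F_1$, $F_2$, or $J_k^+$ with $k\ge2$.*

*Proof.* For 5 ⇒ 1, let $S$ be a critical nucleus that is not 0-regenerable. By Proposition 1, $S\cup R\notin\Omega$ for some $R\in\Omega/S$. A lightest structure $T\subseteq S\cup R$ contains $R$, so it misses an element of $S$. By Theorem 1, $S\cap T$ is a smaller critical nucleus.

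For 1 ⇒ 2, Proposition 1 shows that the right side is the minimum of $\alpha(K)$ over the 0-regenerable sets $K\subseteq S$. It is therefore at least $\alpha(S)$. Choose $r>\alpha(S)$ so that no structure has weight strictly between $\alpha(S)$ and $r$. A minimal critical nucleus $K\subseteq S$ is then 0-regenerable and satisfies $\alpha(K)\le\alpha(S)$.

The implication 5 ⇒ 3 is Theorem 2. Each of 2 and 3 implies that, for all $w$ and $S$, we have $\alpha(S)=\gamma(K)$ for some $K\subseteq S$. Each therefore implies 6 by Lemma 4. Theorem 3 gives 6 ⇒ 5.

Minors of unanimous clutters are unanimous, so 5 ⇒ 4 follows from 5 ⇒ 1.

For 4 ⇒ 5, suppose that $(A,B)$ is a disputed pair for $z$ in some minor. Give weight one to the elements of $B$ and zero to the others, and let $r=|B|$. Then $B$ is the only noncritical member. Since $z$ enters $B$, the set $\{z\}$ is a minimal critical nucleus. It is not 0-regenerable because of $A$, and it is not a $k$-nucleus for $k\ge1$ because of $B$. □

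**Remark 1.** Statement 4 must refer to minors. Let $\Omega$ consist of the complements of the lines of the Fano plane. Contracting everything except a line and one further point gives $F_2$. Nevertheless, every minimal critical nucleus $S$ of $\Omega$ is accepted with some degree.

To see this, put $W=\Delta\setminus S$. For lines $L$ and $L'$, the set $S\cup(\Delta\setminus L)$ contains $\Delta\setminus L'$ exactly when $W\cap L\subseteq L'$. If $|W|\le1$, then $S$ properly contains a critical structure, contrary to minimality. So $|W|\ge2$.

Call a line *secant* if it has at least two points in $W$. The complements of secant lines are critical. They form $\Omega[S,k]$, where $k$ is the largest number of points of $S$ on a secant line. Every set $W\cap L$ lies on a secant line, so $S$ is also $k$-regenerable.

### 4.4 Examples

**Example 1 (Spanning Tree Interdiction, Cont.).** Every minor of the basis clutter of a matroid is again the basis clutter of a matroid. An element enters a basis avoiding it exactly when it is not a loop. Hence matroid bases, and spanning trees in particular, are unanimous. This is the familiar case, and it agrees with the treatment in [11, 12]. △

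**Example 2 (Shortest Path Interdiction, Cont.).** A *bundle* is a union of internally disjoint directed paths with common ends. A *chain of bundles* is a series composition of bundles.

**Proposition 2.** *The $s$-$t$ paths are unanimous if and only if the graph is a chain of bundles from $s$ to $t$.*

*Proof.* In a chain of bundles, $\Omega$ has the following *product form*. There are clutters on disjoint ground sets, each with pairwise disjoint members, and a structure is a union of one member from each. This form is preserved by minors. In a clutter of this form, $z$ enters a structure avoiding it exactly when $\{z\}$ is a member of its factor. Thus $\Omega$ is unanimous.

Conversely, suppose that $\Omega$ is unanimous. An *ear* of a path $P\in\Omega$ is a directed path $S$ from a vertex $u$ of $P$ to a later vertex $v$ of $P$, with no arc or inner vertex on $P$. With unit weights on $P$, zero weights elsewhere, and $r=|P|$, the ear is a minimal critical nucleus. By Theorem 4, for every $T\in\Omega$ the set $S\cup T$ contains an $s$-$t$ path through all of $S$. Therefore every $T$ visits $u$ and $v$.

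Let $s=u_0,\dots,u_m=t$ be the vertices common to all paths. They occur in the same order on every path, and they divide each path into $m$ segments. Segments with different indices share no inner vertex. Indeed, if either statement failed, splicing two paths would give an $s$-$t$ walk missing some $u_i$.

Suppose that the $i$th segments of two paths $P$ and $Q$ differ. Follow $Q$ from its first departure from $P$ in this segment until it next meets $P$. This is an ear, so its ends are $u_{i-1}$ and $u_i$. Hence distinct $i$th segments are internally disjoint. □ △

The product form also shows that no obstruction can be omitted from Theorem 4. Deleting $k+1$ from $J_k^+$ leaves a degenerate projective plane, in which each element enters every member avoiding it. Every other deletion or contraction of one element, in either of these two clutters, has product form. So all proper minors of $J_k^+$ are unanimous. The other obstructions have only four elements.

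**Example 3 (Vertex Cover Interdiction, Cont.).** A *cograph* is a graph with no induced path on four vertices. Equivalently, it is built from single vertices by disjoint unions and joins [3].

**Proposition 3.** *The minimal vertex covers of $G$ are unanimous if and only if $G$ is a cograph. For cographs, $\alpha(S)$ can be computed in polynomial time.*

*Proof.* Every minimal cut of a minor of $\Omega$ has at most two elements. The clutters $F_1$, $F_2$, and $J_k^+$ have the minimal cuts $134$, $123$, and $\{1,\dots,k+1\}$, respectively, so they cannot occur.

The minimal cuts of $P_4$ are $13$, $23$, and $24$, which form a path. In a $P_4$ minor, these cuts are edges of $G$. Every edge of $G$ among the four remaining vertices is a cut of the minor, so the path is induced. Conversely, contracting all vertices outside an induced four-vertex path gives $P_4$.

Step 3 of Algorithm 1 amounts to finding a lightest maximal independent set of $G-K$. Step 4 amounts to finding a heaviest maximal independent set after removing $\Delta\setminus(K\cup R)$ and its neighbors. Both graphs are cographs. Both problems are solved recursively, by adding the values at a disjoint union and taking the better value at a join. □ △

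The class contains more than these examples suggest.

**Example 4 (Selection with a Surcharge).** Let $1\le m<|E|$, and let $\mathcal H$ be a family of $m$-subsets of $E$, no two of which share $m-1$ elements. Take a new element $u$. Let $\Omega_{\mathcal H}$ consist of the $m$-subsets of $E$ outside $\mathcal H$ and the sets $H+u$ with $H\in\mathcal H$. When $\mathcal H\neq\emptyset$, its members have different sizes.

We show by induction on $m$ that $\Omega_{\mathcal H}$ is unanimous. For $m=1$, its members are pairwise disjoint. For $m\ge2$, the element $u$ enters no member. Each $z\in E$ enters every member avoiding it, because an $(m+1)$-set contains at most one set of $\mathcal H$. Contracting $u$ gives a uniform matroid, and contracting an element of $E$ gives a clutter of the same kind with parameter $m-1$. Deletion cannot create a disputed element, so the induction is complete.

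Now give $u$ weight one and all other elements weight zero. Then $\alpha(\emptyset)=0$ for $\mathcal H=\emptyset$, while $\alpha(\emptyset)=1$ for $\mathcal H=\{H\}$. The spanning sets of these two clutters differ only in $H$. A deterministic algorithm that can only test whether a set is spanning therefore needs $\binom{|E|}{m}$ tests in the worst case. So, unlike for matroids, Step 3 cannot be carried out on all unanimous clutters with polynomially many such tests. △

## 5 Greedoid Interdiction Games

A *greedoid* [7] is a family of *feasible* sets, containing $\emptyset$, with the following exchange property. If $F$ and $F'$ are feasible and $|F|<|F'|$, then $F+a$ is feasible for some $a\in F'\setminus F$. Its *bases* are the maximal feasible sets.

When $\Omega$ consists of the bases of a greedoid, every feasible set is 0-regenerable [11, Theorem 6]. We show that the 0-regenerable sets nevertheless miss some minimal critical nucleus unless the bases are those of a matroid.

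**Definition 5.** Two sets of equal size are *adjacent* if one is obtained from the other by replacing one element. A clutter is *swap-connected* if its members have equal size and their adjacency graph is connected.

**Theorem 5.** *A swap-connected clutter is unanimous if and only if it is the family of bases of a matroid.*

*Proof.* Matroid bases are unanimous by Example 1. Let $\Omega$ be unanimous and swap-connected. We claim that $\Omega/z$ is swap-connected for every element $z$. This is clear if $z$ belongs to all members or to none.

Otherwise there are two adjacent members of which exactly one contains $z$. So $z$ enters one member avoiding it, and hence all of them. For $T\in\Omega$, let $N(T)$ be the set of members that contain $z$ and lie in $T+z$. This set is nonempty, and its members are pairwise adjacent. Moreover, $\Omega/z=\{T-z\mid z\in T\in\Omega\}$. It thus suffices to show that, for adjacent $T$ and $T'$, some member of $N(T)$ equals or is adjacent to some member of $N(T')$.

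This is immediate if $z\in T\cup T'$. Otherwise write $T=I+q$ and $T'=I+p$, where $I=T\cap T'$, and take $H=T+z-a\in N(T)$. If $a=q$, then $H\in N(T')$.

If $a\in I$, put $J=I-a$, contract $J$, and delete everything outside $J\cup\{a,p,q,z\}$. Since the members of $\Omega$ have equal size, every member of this minor has at least two elements. So $aq$, $ap$, and $qz$ are members. The element $z$ enters $aq$, and by unanimity it enters $ap$. Hence $J+a+z$ or $J+p+z$ belongs to $\Omega$. Either set lies in $N(T')$ and is adjacent to $H=J+q+z$. This proves the claim.

By induction, every contraction of $\Omega$ has members of equal size. Let
$$\mathcal I=\{I\subseteq\Delta\mid\Delta\setminus I\text{ is spanning}\}.$$
For $W\subseteq\Delta$, the maximal members of $\mathcal I$ inside $W$ are the complements in $W$ of the members of $\Omega/(\Delta\setminus W)$. They have equal size, so $\mathcal I$ is the family of independent sets of a matroid. The members of $\Omega$ are the bases of its dual. □

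**Corollary 2.** *Let $\Omega$ be the family of bases of a greedoid. The partial verifier accepts every minimal critical nucleus with degree zero, for all nonnegative weights and all targets, if and only if $\Omega$ is the family of bases of a matroid.*

*Proof.* By Theorems 4 and 5, it suffices to recall the standard argument that greedoid bases are swap-connected. Let $B$ and $B'$ be distinct bases with a common feasible subset $F$, initially $\emptyset$. Choose $a\in B\setminus F$ with $F+a$ feasible, and extend $F+a$ to a basis $B''$ using elements of $B'$. Then $B''$ equals or is adjacent to $B'$, and it shares the larger feasible set $F+a$ with $B$. Repeating this step reaches $B$. □

The failure already occurs for arborescences on three vertices. With root $s$ and arcs $sa$, $sb$, $ab$, and $ba$, the arborescences are $\{ab,sa\}$, $\{sa,sb\}$, and $\{sb,ba\}$. They form $P_4$.

## 6 Conclusion

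We determined the follower's structure sets for which the degree-zero partial verifier finds every minimal critical nucleus under all nonnegative additive weights and targets. They are the unanimous clutters, described by three small forbidden minors and one infinite family. On this class the bilevel verification problem satisfies a minimax formula and reduces to linearly many single-level problems. The class contains matroid bases and the vertex covers of cographs, and it contains no further families of greedoid bases.

Three questions remain open. The first is to classify the clutters for which all degrees together suffice, without requiring this of their minors; Remark 1 shows that this class is strictly larger. The second is whether a lightest member of a unanimous clutter can be found with polynomially many spanning tests, although a heaviest member cannot. The third is the separation of fractional points, since Corollary 1 treats only integer strategies.
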